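# Retire and Iterate: Tight Worst-Case Churn When Features Are Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchoring a classifier on its predecessor is a standard way to reduce prediction churn. We determine how far this, or any other method, can go when features are removed. Suppose a binary classifier loses its $D$ features one at a time in uniformly random order. Each version must stay within $\epsilon$ of the Bayes error for its remaining features, where $1/D\le\epsilon\le1/360$. In the worst case over distributions, the smallest achievable total churn is $\Theta(\sqrt{D/\epsilon})$. The lower bound allows unlimited data, memory and pre-training, and a rule that uses no anchor matches it. When features are added instead, anchoring lowers the optimum to $\Theta(1/\epsilon)$. Advance notice closes the gap: if the next $L-1$ removals are always known, the optimum is $\Theta(1/\epsilon+\sqrt{D/(\epsilon L)})$.

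## 1 The Price of a Retired Feature

Deployed models outlive some of their inputs. Sensors are discontinued, upstream services close, and permission to use a field expires. Some predictions must then change because information has been lost. One would like the others to stay put.

Cormier, Milani Fard, Canini and Gupta [1] formulated the churn between model versions and proposed two remedies. The first regularizes each model towards its predecessor, the *anchor*. The second prepares the initial model with a Markov chain that drops random examples and features, in imitation of future additions. Their bounds on a smoothed churn vanish as the training set grows, but assume that no feature is removed. We ask what is possible without that assumption.

Later work controls churn against a given model through constraints [2] or distillation [3], or bounds the disagreement between independent training runs on the same features [4, 5]. Feature deletion has long been studied as a threat to accuracy [6]. Closest to our question, Ma and Sun [7] bound the effect of removing a feature on feature-bagged algorithms, and Malladi, Gupta and Rahman [8] characterize when linear scores exactly survive a linear change of features. We know of no earlier result that determines the least churn achievable by arbitrary accurate classifiers under repeated feature removal.

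Our contributions are: (I) a simple example in which, without notice of removals, no method improves on unstabilized Bayes classifiers by more than a constant factor; (II) our main result, a lower bound on total churn in terms of dimension, accuracy and notice; and (III) a policy, built from classical tools, that matches this bound in all three parameters. Table 1 summarizes the rates.

Table 1: Optimal worst-case total churn for a uniformly random feature order and $1/D\le\epsilon\le1/360$.

| Change | Anchor-free policies | All policies |
|---|---|---|
| Addition | $\Theta(\sqrt{D/\epsilon})$ | $\Theta(1/\epsilon)$ |
| Removal, no notice | $\Theta(\sqrt{D/\epsilon})$ | $\Theta(\sqrt{D/\epsilon})$ |
| Removal, next $L-1$ known | $\Theta(\sqrt{D/\epsilon})$ | $\Theta(1/\epsilon+\sqrt{D/(\epsilon L)})$ |

### 1.1 Why Direction Matters

Churn is symmetric in its two arguments, so removal may look like addition played backwards. The difference is in what each model can do. After an addition, the new model can evaluate the old one and repeat its answer on close calls. After a removal, an input of the old model is missing. The old model could have ignored that feature, had it known which one would go. Without that knowledge it must be insensitive to nearly every feature, and this conflicts with accuracy.

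## 2 Churn under Changing Feature Sets

Let $(X,Y)\sim\mathcal D$, with $X\in\mathbb R^D$ and $Y\in\{-1,1\}$. For $S\subseteq[D]=\{1,\dots,D\}$, an *$S$-classifier* is a $\{-1,1\}$-valued function of $X_S=(X_i)_{i\in S}$. We use the unsmoothed churn of [1]:

$$C(f,g)=\Pr[f(X)\ne g(X)]=\tfrac12\,\mathbb E|f(X)-g(X)|. \tag{1}$$

Write $\eta_S=\mathbb E[Y\mid X_S]$ and set $\operatorname{sign}0=1$. The best $S$-classifier is the Bayes classifier $\operatorname{sign}\eta_S$. The excess error of an $S$-classifier $f$ is

$$R_S(f)=\tfrac12\big(\mathbb E|\eta_S|-\mathbb E[fY]\big)=\mathbb E\big[|\eta_S|\,\mathbb 1_{f\eta_S<0}\big]. \tag{2}$$

### 2.1 Schedules and Policies

A *schedule* is a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_D=[D]$ with $|S_k|=k$. A *policy* chooses an $S_k$-classifier $f_k$ for each $k$. It knows $\mathcal D$ and may use a random seed. The seed, the schedule and the test example are independent.

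- An *addition policy* launches $f_0,f_1,\dots,f_D$. It determines $f_k$ from the seed and the sets $S_j$ with $j\le k$.
- A *removal policy with horizon* $L\in[D]$ launches $f_D,f_{D-1},\dots,f_0$. It determines $f_k$ from the seed and the sets $S_j$ with $j\ge k-L+1$. Thus $L=1$ means no notice.
- An *anchor-free policy* determines $f_k$ from the seed and $S_k$ alone. It can be run in either direction without notice.

Every addition policy, read backwards, is a removal policy with horizon $D$.

**On What a Policy May Do:** The seed can contain any amount of training data, and a policy can reconstruct all its earlier models. Our lower bounds therefore cover the RCP and Diplopia operators of [1], distillation, ensembles and pre-training chains of any length.

### 2.2 Total Churn

One feature may carry all the information about the label, so a single update can force constant churn. We therefore measure the whole sequence:

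$$\Gamma=\sum_{k=1}^D c_k,\qquad c_k=\mathbb E\,C(f_k,f_{k-1}). \tag{3}$$

The expectation is over the seed, and over the schedule if it is random. Thus $\Gamma$ is the expected number of times a test example changes its prediction, and $\Gamma\le D$.

**On Unnecessary Churn:** Summed over the sequence, wins minus losses equals the overall change in accuracy. All but at most $1$ of $\Gamma$ therefore consists of wins and losses that cancel.

## 3 Stabilization Operators

Fix a tolerance $\epsilon\in(0,1]$ and define the clipped score

$$z_k=\max\{-1,\min\{1,\eta_{S_k}/\epsilon\}\}.$$

Both operators below agree with the Bayes classifier wherever $|z_k|=1$. By (2), their excess error is at most $\epsilon$.

### 3.1 Shared-Threshold Operator

Draw $U$ uniformly from $[-\frac12,\frac12]$ once, and set

$$f_k=\operatorname{sign}(z_k-U). \tag{4}$$

This rule is anchor-free. Shared random thresholds are a standard rounding device, used for example in replicable learning [4].

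### 3.2 Hold Operator

The second operator is ordinary hysteresis:

$$f_k=\begin{cases}z_k&\text{if }|z_k|=1,\\ f_{k-1}&\text{otherwise.}\end{cases} \tag{5}$$

It produces an $S_k$-classifier because $S_{k-1}\subset S_k$. Under addition, it anchors a model on its predecessor. Under removal, it anchors a model on its *successor*, which requires notice.

The *checkpoint policy* uses (4) when $k$ is a multiple of $L$, including $k=0$, and (5) otherwise. Computing $f_k$ requires only the sets $S_j$ with $L\lfloor k/L\rfloor\le j\le k$. This is therefore a removal policy with horizon $L$.

## 4 Theoretical Results

We state the results here and prove them in the appendix. We begin with $D$ noisy measurements of one quantity. Let $V$ have the Laplace density $e^{-|v|}/2$, let $W_1,\dots,W_D$ be standard Gaussians, all independent, and set

$$X_i=V/\sqrt D+W_i,\qquad Y=\operatorname{sign}V. \tag{6}$$

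**Theorem 1** (Noisy Measurements). *The following hold for distribution (6).*

*(a) Let $A$ be a possibly random classifier with expected accuracy at least $0.6$. Choose $r\ge1$ distinct features uniformly at random, independently of $A$. Every classifier $B$ that does not use them, even one chosen after seeing $A$ and these features, satisfies*

$$\mathbb E\,C(A,B)\ge\tfrac1{36}\sqrt{r/D}.$$

*(b) If $r\le D/2$, the Bayes classifier for any $D-r$ features is within $r/(5D)$ of the Bayes error for all $D$ features.*

*(c) Under a uniformly random schedule, every removal policy with $L=1$ and expected excess error at most $1/20$ at each $k$ has $\Gamma\ge\sqrt D/72$. The unstabilized Bayes classifiers have $\Gamma\le\frac\pi2\sqrt D$.*

Part (a) applies to each step of a Markov chain like that of [1] which drops $r$ freshly chosen features. While the chain stays accurate, its expected churn per step is $\Omega(\sqrt{r/D})$, whatever the operator and the sample size. By (b), the addition being imitated can be handled with zero churn at excess error $r/(5D)$, by keeping the old model.

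In this example, greater accuracy does not increase the order of the churn. Our main result shows that in general it does.

**Theorem 2** (Lower Bound on Total Churn). *Let $D\ge8$, $0<\epsilon\le1/360$ and*

$$b=\big\lfloor\min\{D/8,\ 1/(360\epsilon)\}\big\rfloor.$$

*There is a distribution with the following property under a uniformly random schedule. For every $L\in[D]$, every removal policy with horizon $L$ and*

$$\frac1{D+1}\sum_{k=0}^D\mathbb E\,R_{S_k}(f_k)\le\epsilon \tag{7}$$

*satisfies*

$$\Gamma\ge\max\left\{\frac b{12},\ \frac1{2000}\sqrt{\frac{bD}{L}}\right\}. \tag{8}$$

*In particular, every addition policy satisfying (7) has $\Gamma\ge b/12$.*

Condition (7) asks for accuracy only on average. The matching upper bound provides it for every version.

**Theorem 3** (Upper Bound on Total Churn). *Fix any distribution, any schedule, $\epsilon\in(0,1]$ and $L\in[D]$. The checkpoint policy has $R_{S_k}(f_k)\le\epsilon$ for every $k$ and every $U$, and*

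$$\Gamma\le\frac{16}\epsilon+\sqrt{\frac{2D}{\epsilon L}}. \tag{9}$$

*For $L=1$ it is anchor-free and $\Gamma\le\sqrt{2D/\epsilon}$. The addition policy that uses (4) at $k=0$ and (5) afterwards has the same accuracy guarantee and $\Gamma\le8/\epsilon$.*

Since $b\ge\min\{D,1/\epsilon\}/720$ and $\Gamma\le D$, the two theorems combine as follows.

**Corollary 1** (Optimal Total Churn). *Let $D\ge8$, $0<\epsilon\le1/360$ and $L\in[D]$, and let the schedule be uniformly random. In the worst case over distributions, the least total churn of a removal policy with horizon $L$ satisfying (7) is*

$$\Theta\left(\min\left\{D,\ \frac1\epsilon+\sqrt{\frac D{\epsilon L}}\right\}\right).$$

*For addition policies it is $\Theta(\min\{D,1/\epsilon\})$. The implied constants are absolute.*

Without notice, then, anchoring and pre-training improve the worst-case guarantee of (4) by at most a constant factor. For $\epsilon\ge1/D$, a horizon of order $\epsilon D$ is necessary and sufficient to bring the worst-case cost of removal down to the order of addition.

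**On Finite Training Sets:** Theorem 3 tolerates estimation error. Replace each $\eta_{S_k}$ by a function of $X_{S_k}$ learned from independent data, with mean squared error at most $\delta^2\le\epsilon/(2D+2)$. The expected excess error is then at most $\epsilon+\delta$, and the churn bounds grow by a factor of at most four (Appendix C).

## 5 A Worst-Case Example

We now construct the distribution for Theorem 2. It contains $b$ problems like (6), each of which matters over a different range of feature-set sizes.

### 5.1 Construction

Let $M=\lfloor D/(4b)\rfloor$, so that $D/8\le bM\le D/4$. Put

$$k_s=D+1-(b-s+1)M,\qquad s=1,\dots,b+1.$$

For $s\le b$, *stage $s$* consists of the $M$ sizes $k$ with $k_s\le k<k_{s+1}$. Note that $k_1>3D/4$ and $k_{b+1}=D+1$.

Let $H$ be uniform on $[2b]$ and let $V_1,\dots,V_{2b}$ have the Laplace density. Let $W_{s,a}$ be a standard Gaussian for every $s\le b$ and every $b$-element set $a\subseteq[D]$. All these variables are independent, and $\Omega$ denotes their collection. Define

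$$Z_s=\operatorname{sign}V_s,\qquad Y=Z_H,\qquad \xi_{s,a}=\theta_sV_s+W_{s,a},\qquad\theta_s=\binom{k_s}{b}^{-1/2}.$$

We choose the features so that $X_S$ reveals exactly the items in Table 2. Secret sharing [9] makes this possible, as Lemma 2 shows.

Table 2: What a feature set $S$ reveals, for $s=1,\dots,b$.

| Item | Readable from $S$ when |
|---|---|
| Flag $\mathbb 1_{H\ge s}$ | $\lvert S\rvert\ge k_s$ |
| Signal $\xi_{s,a}$ | $\lvert S\rvert\ge k_s$ and $a\subseteq S$ |

### 5.2 Why It Forces Churn

In stage $s$, the event $H\ge s$ has probability at least $1/2$. On this event, the only useful signals are those about $Z_s$. They are worth order $1/b$ in accuracy, which is too much to ignore under (7).

Each signal needs $b$ features, so one removal erases a fraction of order $b/D$ of them. As in Theorem 1, the resulting churn is at least of order $\sqrt{b/D}$. Over order $D$ removals this sums to order $\sqrt{bD}$. Since $Z_s$ is independent of the other stages, stability gained in one stage does not carry over to the next.

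**On Scope:** Each feature in this example encodes many numbers, and we do not know whether simple features can force the same dependence on $\epsilon$. Theorem 3 does not cover an adversary who chooses removals after inspecting the launched models. Our lower bounds also leave room for anchoring to help on particular datasets, as it does in the feature-addition experiments of [1].

# Appendix

## A Proof of Theorem 1

Both lower bounds rest on the next lemma. It extends a familiar fact, that the influence of a variable is at least its first-order Fourier coefficient [10], to overlapping groups of Gaussian variables.

**Lemma 1.** *Let $V$ have the Laplace density and let $Z=\operatorname{sign}V$. Let $\xi_a=\theta V+W_a$ for $a\in[N]$, where $\theta>0$ and $W$ is an independent standard Gaussian vector. Put $\mu=\theta\sqrt N$ and $G=N^{-1/2}\sum_aW_a$.*

*(i) We have*

$$\mathbb E\Big[Z\operatorname{sign}\sum_a\xi_a\Big]=\mathbb E\,e^{-|G|/\mu}\ge e^{-\sqrt{2/\pi}/\mu}.$$

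*(ii) Fix $f:\mathbb R^N\to[-1,1]$. Let $(J,g)$ be a random pair independent of $(V,W)$, where $J\subseteq[N]$ and $g:\mathbb R^N\to[-1,1]$ ignores the coordinates in $J$. Suppose that $|J|=qN>0$ always and that $\Pr[a\in J]=q$ for every $a$. Then*

$$\mathbb E[Zf(\xi)]\le\mu\left(\frac1{30}+\frac3{\sqrt q}\,\mathbb E|f(\xi)-g(\xi)|\right). \tag{10}$$

*Proof of Lemma 1.* (i) The sum has the sign of $\mu V+G$. By symmetry of $G$, the expectation equals $\Pr[|G|<\mu|V|]=\mathbb E\,e^{-|G|/\mu}$. Jensen's inequality and $\mathbb E|G|=\sqrt{2/\pi}$ give the bound.

(ii) Let $m(v)=\mathbb E f(\theta v\mathbf 1+W)$. Differentiating the Gaussian density gives $m'(v)=\mu\,\mathbb E[f(\theta v\mathbf 1+W)G]$, so $m$ and $m'$ are bounded. The Laplace density $p$ is absolutely continuous, with $p'(v)=-\operatorname{sign}(v)p(v)$ for $v\ne0$. Integration by parts gives

$$\mathbb E[Zf(\xi)]=-\int p'm=\int pm'=\mu\,\mathbb E[f(\xi)G]. \tag{11}$$

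Define $G_J=(qN)^{-1/2}\sum_{a\in J}W_a$. It is standard Gaussian for each $J$, and its average over $J$ is $\mathbb E_JG_J=\sqrt q\,G$. Let $\chi(u)$ be $u$ clipped to $[-3,3]$, and let $w(u)=u-\chi(u)$. Both functions are odd, and

$$\sqrt q\,\mathbb E[fG]=\mathbb E[f\chi(G_J)]+\mathbb E\big[f\,\mathbb E_Jw(G_J)\big]. \tag{12}$$

Given $(J,g)$, the variable $g(\xi)$ is independent of $G_J$. Hence $\mathbb E[g\chi(G_J)]=0$, and the first term of (12) is at most $3\,\mathbb E|f-g|$.

For the second term, let $\varphi$ be the standard Gaussian density. Then

$$\mathbb E\,w(G)^2=2\int_0^\infty t^2\varphi(3+t)\,dt\le2\varphi(3)\int_0^\infty t^2e^{-3t}\,dt=\frac{4\varphi(3)}{27}<\frac1{900}.$$

Let $\hat w_n$ be the orthonormal Hermite coefficients of $w$, so $\hat w_0=0$. For jointly Gaussian standard variables $G_1,G_2$ with correlation $\lambda\in[0,1]$, the Hermite expansion [10, Chapter 11] gives

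$$\mathbb E[w(G_1)w(G_2)]=\sum_{n\ge1}\hat w_n^2\lambda^n\le\lambda/900.$$

Let $J'$ be an independent copy of $J$. Given both sets, $G_J$ and $G_{J'}$ have correlation $|J\cap J'|/(qN)$, whose mean is $q$. Thus $\mathbb E[(\mathbb E_Jw(G_J))^2]\le q/900$. By Cauchy–Schwarz, the second term of (12) is at most $\sqrt q/30$. Substituting into (11) proves (10). $\square$

*Proof of Theorem 1.* For $v>0$, the likelihood of $X_S$ at $V=v$ exceeds that at $V=-v$ exactly when $\sum_{i\in S}X_i>0$. The prior is symmetric, so the Bayes classifier is $\operatorname{sign}\sum_{i\in S}X_i$. Lemma 1 applies to $X_S$ with $\mu=\sqrt{|S|/D}$.

(a) Condition on $A$, apply (10) with $\mu=1$ and $q=r/D$, and average over $A$. This gives

$$\tfrac15\le\mathbb E[AY]\le\tfrac1{30}+6\sqrt{D/r}\;\mathbb E\,C(A,B),$$

which rearranges to the claim.

(b) Let $\mu=\sqrt{1-r/D}$. For $r\le D/2$ we have $1/\mu-1\le r/D$. By Lemma 1(i), the difference in error is

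$$\tfrac12\,\mathbb E\big[e^{-|G|}-e^{-|G|/\mu}\big]\le\tfrac12(1/\mu-1)\,\mathbb E\big[|G|e^{-|G|}\big]\le\frac r{2eD}\le\frac r{5D}.$$

(c) For $k\ge D/2$, Lemma 1(i) and (2) give $\mathbb E[f_kY]\ge e^{-2/\sqrt\pi}-0.1>1/5$. Condition on the seed and on $S_k,\dots,S_D$. Then $f_k$ is fixed, and the next removal is uniform in $S_k$. Applying (10) with $\mu\le1$ and $q=1/k$, and averaging, gives $c_k\ge1/(36\sqrt D)$. There are at least $D/2$ such $k$, which proves the lower bound.

The upper bound is the standard influence calculation for threshold functions [10]. Generate the schedule by giving the features independent uniform arrival times in $[0,1]$. Let $S(t)$ be the set that has arrived by time $t$. Fix $x$, and put $\sigma_i=\operatorname{sign}x_i$ and $h(S)=\mathbb 1\{\sum_{i\in S}x_i\ge0\}$. Adding feature $i$ can move $h$ only in the direction $\sigma_i$. The expected number of changes is therefore

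$$\int_0^1\sum_i\sigma_i\,\mathbb E\big[h(S(t)\cup\{i\})-h(S(t)\setminus\{i\})\big]dt
=\int_0^1\frac{\mathbb E\big[(h(S(t))-\frac12)\sum_i\sigma_i(\mathbb 1_{i\in S(t)}-t)\big]}{t(1-t)}\,dt.$$

By Cauchy–Schwarz, this is at most $\int_0^1\frac{\sqrt D}{2\sqrt{t(1-t)}}\,dt=\frac\pi2\sqrt D$. $\square$

## B Proof of Theorem 2

We first realize Table 2, using classical secret sharing for general access structures [9].

**Lemma 2.** *There is a random vector $X\in\mathbb R^D$ such that, for every $S\subseteq[D]$, each item readable from $S$ is a function of $X_S$, and the conditional law of $X_S$ given $\Omega$ depends only on those items.*

*Proof of Lemma 2.* Encode each item in $[0,1)$ by a fixed strictly increasing map. For each item and each set $P$ from which it is readable, draw shares $(u_i)_{i\in P}$ uniformly from $[0,1)^P$, subject to their sum modulo $1$ being the encoded item. Use fresh randomness for each item and each $P$. Let $X_i$ encode the finitely many shares with index $i$ as one real number, by interleaving digits.

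If an item is readable from $S$, the shares for $P=S$ recover it. Otherwise, since readability passes to supersets, $S$ contains none of that item's sets $P$. It then sees a proper subset of each group of shares. These shares are independent and uniform, whatever the value of $\Omega$. $\square$

*Proof of Theorem 2.* We use the distribution of Section 5.1.

**Step 1: Reduction to one stage.** Fix $s\le b$ and an $S$-classifier $f$ with $|S|<k_{s+1}$. By Lemma 2, $\mathbb E[f(X)\mid\Omega]$ is a function of readable flags and signals from stages at most $s$. On the event $H\ge s$, all those flags equal $1$. On that event, therefore,

$$\mathbb E[f(X)\mid\Omega]=h(\xi_1,\dots,\xi_s)$$

for a fixed function $h$, where $\xi_t=(\xi_{t,a})_a$. Integrate out $\xi_1,\dots,\xi_{s-1}$ and call the result $f^{[s]}(\xi_s)$. By independence,

$$f^{[s]}(\xi_s)=\mathbb E[f(X)\mid H\ge s,\ \xi_s].$$

This function takes values in $[-1,1]$ and depends only on the $\xi_{s,a}$ with $a\subseteq S$. It is constant if $|S|<k_s$.

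Let $f$ and $g$ be two such classifiers, possibly on different feature sets. Jensen's inequality and $\Pr[H\ge s]\ge1/2$ give

$$\mathbb E\big|f^{[s]}-g^{[s]}\big|\le\mathbb E\big[|f-g|\ \big|\ H\ge s\big]\le4\,C(f,g). \tag{13}$$

For $t>s$, the sign $Z_t$ has mean zero and is independent of $\xi_1,\dots,\xi_s$. Hence

$$\mathbb E[fY\mathbb 1_{H\ge s}]=\frac1{2b}\sum_{t=s}^{2b}\mathbb E[hZ_t]=\frac1{2b}\,\mathbb E\big[f^{[s]}Z_s\big]. \tag{14}$$

**Step 2: Accuracy forces correlation.** Let $|S|=k$ lie in stage $s$. The $\binom kb$ readable signals of that stage have the form in Lemma 1, with

$$1\le\mu^2=\frac{\binom kb}{\binom{k_s}b}=\prod_{i=0}^{b-1}\Big(1+\frac{k-k_s}{k_s-i}\Big)\le\exp\Big(\frac{bM}{k_s-b}\Big)\le e^{2/5}<\Big(\frac54\Big)^2. \tag{15}$$

Here we used $bM\le D/4$ and $k_s-b\ge5D/8$.

Compare $f$ with the classifier that equals $f$ when $H<s$ and $\operatorname{sign}\sum_{a\subseteq S}\xi_{s,a}$ when $H\ge s$. This is an $S$-classifier, because the flag and these signals are readable. By (14), Lemma 1(i) and $e^{-\sqrt{2/\pi}}>0.45$,

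$$R_S(f)\ge\frac{0.45-\mathbb E[f^{[s]}Z_s]}{4b}.$$

Now fix a policy satisfying (7). For $k$ in stage $s$, put $\rho_k=\mathbb E[f_k^{[s]}Z_s]$, averaging also over the seed and the schedule. The stages contain $bM$ sizes in total. Excess errors are nonnegative, $D+1\le9bM$ and $b\epsilon\le1/360$. Therefore

$$\sum_{k=k_1}^D\rho_k\ge0.45\,bM-4b(D+1)\epsilon\ge0.35\,bM. \tag{16}$$

**Step 3: Churn between stages.** If $k$ is in stage $s$, then $0\le k-M<k_s$. For each seed and schedule, $f_{k-M}^{[s]}$ is thus constant and uncorrelated with $Z_s$. By (13) and the triangle inequality,

$$\rho_k\le\mathbb E\big|f_k^{[s]}-f_{k-M}^{[s]}\big|\le4\sum_{j=k-M+1}^kc_j.$$

Sum over $k$. Each $c_j$ appears at most $M$ times, so (16) gives $0.35\,bM\le4M\Gamma$. Hence $\Gamma\ge b/12$ for every horizon.

If $L>M$, then $\sqrt{bD/L}\le\sqrt{bD/M}\le\sqrt8\,b$, and (8) follows. It remains to treat $L\le M$.

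**Step 4: Churn from unannounced removals.** Let $k$ be in stage $s$, and put $k'=k-L+1$ and $k''=k'-L$. Since $k>3D/4$ and $L\le D/4$, we have $k''>D/4\ge b$.

Condition on the seed and on $S_{k'},\dots,S_D$. This fixes $f_k$, while $S_{k''}$ remains a uniformly random $k''$-element subset of $S_{k'}$. Under this conditioning, write

$$F=f_k^{[s]},\qquad g=f_{k''}^{[s]},\qquad\Delta=\mathbb E|F-g|,\qquad\bar F=\mathbb E\big[F\mid\xi_{s,a}:a\subseteq S_{k'}\big].$$

The function $\bar F$ is fixed. For every completion of the schedule, $g$ depends only on signals with $a\subseteq S_{k''}\subset S_{k'}$. Jensen's inequality and the triangle inequality give

$$\mathbb E|\bar F-g|\le\Delta,\qquad\mathbb E|F-\bar F|\le2\Delta. \tag{17}$$

Among the $N=\binom{k'}b$ signals on which $\bar F$ depends, $g$ ignores those in

$$J=\{a\subseteq S_{k'}:|a|=b,\ a\not\subseteq S_{k''}\}.$$

This set has a fixed size $qN$. By symmetry, it contains each signal with probability $q$. Since $bL/D\le1/4$,

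$$q=1-\frac{\binom{k'-L}b}{\binom{k'}b}\ge1-\Big(1-\frac L{k'}\Big)^b\ge1-e^{-bL/D}\ge\frac{bL}{2D}=:q_0.$$

Also $\theta_s\sqrt N\le5/4$, by (15) and $k'\le k$. Apply Lemma 1(ii) to $\bar F$ and $(J,g)$, and use (17):

$$\mathbb E[FZ_s]\le2\Delta+\frac54\Big(\frac1{30}+\frac{3\Delta}{\sqrt q}\Big)\le0.05+\frac{6\Delta}{\sqrt{q_0}}.$$

Remove the conditioning. By (13) and the triangle inequality,

$$\rho_k\le0.05+\frac{24}{\sqrt{q_0}}\sum_{j=k-2L+2}^kc_j.$$

Sum over $k$. Each $c_j$ appears fewer than $2L$ times, so (16) gives $0.3\,bM\le48L\Gamma/\sqrt{q_0}$. Since $bM\ge D/8$,

$$\Gamma\ge\frac{bM\sqrt{q_0}}{160L}\ge\frac1{1280\sqrt2}\sqrt{\frac{bD}L}\ge\frac1{2000}\sqrt{\frac{bD}L}.$$

This proves (8). The statement for addition policies follows from the case $L=D$. $\square$

## C Proof of Theorem 3

The argument combines a crossing count in the style of Doob [11] with the Cauchy–Schwarz bound on the variation of a bounded martingale (see [12]). For a fixed schedule, $\eta_k=\eta_{S_k}$ is a martingale in $[-1,1]$ for the filtration $\sigma(U,X_{S_k})$.

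**Lemma 3.** *For stopping times $0\le\tau_0\le\dots\le\tau_n\le D$,*

$$\sum_{j=1}^n\mathbb E(z_{\tau_j}-z_{\tau_{j-1}})^2\le2/\epsilon.$$

*Proof of Lemma 3.* Let $\psi(v)=\max_{|z|\le1}(zv-\epsilon z^2/2)$. Then $0\le\psi\le1$ on $[-1,1]$, and the maximizer $z(v)$ is $v/\epsilon$ clipped to $[-1,1]$. The objective is $\epsilon$-strongly concave in $z$. Comparing its values at $z(v)$ and $z(u)$ gives

$$\psi(v)-\psi(u)-z(u)(v-u)\ge\tfrac\epsilon2\,(z(v)-z(u))^2.$$

Set $u=\eta_{\tau_{j-1}}$ and $v=\eta_{\tau_j}$. The linear term has mean zero by optional stopping. Summing over $j$, the remaining terms on the left telescope to at most $1$. $\square$

*Proof of Theorem 3.* Accuracy was shown in Section 3. Call the multiples of $L$ *checkpoints*. Call any other $k$ with $f_k(X)\ne f_{k-1}(X)$ an *interior flip*, and let $\nu$ be the number of interior flips.

List the checkpoints and interior flips in increasing order as $\tau_0=0,\tau_1,\dots$, padding the list with $D$ to length $D+1$. These are stopping times. Suppose $\tau_j>\tau_{j-1}$ is an interior flip to the label $y$. Then $z_{\tau_j}=y$, and the prediction at $\tau_{j-1}$ was $-y$. If $\tau_{j-1}$ is an interior flip, then $z_{\tau_{j-1}}=-y$. If it is a checkpoint, then $yz_{\tau_{j-1}}\le yU\le1/2$. In both cases $|z_{\tau_j}-z_{\tau_{j-1}}|\ge1/2$, so Lemma 3 gives

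$$\mathbb E\nu\le8/\epsilon. \tag{18}$$

The same argument with $0$ as the only checkpoint proves the bound for addition.

Consecutive checkpoints disagree only if $U$ lies between their scores. As $U$ has density $1$ on its range and is independent of $X$, Cauchy–Schwarz and Lemma 3 give

$$\sum_{j=1}^{\lfloor D/L\rfloor}\Pr[f_{jL}\ne f_{(j-1)L}]\le\sum_{j=1}^{\lfloor D/L\rfloor}\mathbb E|z_{jL}-z_{(j-1)L}|\le\sqrt{\frac{2D}{\epsilon L}}. \tag{19}$$

If $f_{jL}(X)\ne f_{jL-1}(X)$, then either checkpoints $jL$ and $(j-1)L$ disagree, or an interior flip lies between them. So $\Gamma$ is at most $2\,\mathbb E\nu$ plus the left side of (19), which proves (9). For $L=1$ we have $\nu=0$. $\square$

**Estimated scores.** We finish by proving the remark on finite training sets. Include the training data in the filtration. Let $\hat\eta_k$ be the estimates and $\hat z_k$ their clipped scores, and put $d_k=\hat z_k-z_k$. Then

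$$\sum_k\mathbb E\,d_k^2\le(D+1)\delta^2/\epsilon^2\le1/(2\epsilon).$$

Along nondecreasing times, each index is an endpoint of at most two intervals of positive length. Hence $\sum_j(d_{\tau_j}-d_{\tau_{j-1}})^2\le4\sum_kd_k^2$. By $(u+v)^2\le2u^2+2v^2$, Lemma 3 holds for $\hat z$ with $8/\epsilon$ in place of $2/\epsilon$. This multiplies (18) by four and (19) by two.

Finally, if $f_k\eta_k<0$, then either $|\hat\eta_k|<\epsilon$ or $\hat\eta_k$ has the sign of $f_k$. In both cases $|\eta_k|\le\epsilon+|\hat\eta_k-\eta_k|$. By (2), the expected excess error is at most $\epsilon+\delta$. $\square$
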